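\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\Sus}{\Sigma^\infty_+}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\carr}{carr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tg}{tag}

\begin{document}

\title{Failure of direct sums for list replicability\\ via a product covering theorem}
\author{Claude}
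\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The list replicability number of a concept class measures how few likely outputs an accurate learner can have. It is subadditive under products of classes, and it is additive on binary cubes. We show that it satisfies no direct sum theorem, even up to a constant factor.

There are $N$ finite partial classes, each requiring lists of size $L$, whose product can be learned with lists of size $L+2N$. Large savings are possible even for identical copies: some class requires lists of size $L$, while its $N$-th power can be learned with lists of size $O(L^{2/3}(N+L))$. The lower bounds hold at every error below $1/2$, and the upper bounds at every positive error. The result for identical copies has no counterpart for the covering dimension of compact spaces. It comes from a new covering theorem, which we prove using a nilpotent element in the stable homotopy groups of spheres.
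\end{abstract}

\section{Introduction}

A learner is \emph{list replicable} if, on each realizable distribution, its output almost always belongs to a short list of accurate hypotheses \cite{CMY,DPVV}. The least possible list size for a class $\cC$ is denoted by $\LR(\cC)$. This number is topological in nature: a learner amounts to an open cover of the space of realizable distributions, and the list size is the largest number of sets that meet at a point \cite{CCMY,Simplicial}.

Blondal, Hatami, Hatami, Lalov and Tretiak \cite{Tight} showed that a finite cover of $\bbS^n$ by open subsets of open hemispheres has a point lying in $n+1$ sets. They deduced that the class $\{\pm1\}^d$ needs lists of size $d$ at every error below $1/2$. This is a direct sum theorem for the simplest class: learning $d$ unrelated bits costs exactly $d$ times as much as learning one. In \cite{SignRank}, the same authors proved the general upper bound $\LR(\cC_1\times\cC_2)\le\LR(\cC_1)+\LR(\cC_2)$. Together these results raise the direct sum problem for list replicability. Must the list size for several unrelated tasks be comparable to the sum of their individual list sizes?

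We answer this question in the negative. For different tasks the failure is as large as it can be, up to a constant factor: $N$ tasks of cost $L$ may have joint cost at most $L+2N$. We obtain this by converting known examples from dimension theory into concept classes.

The main case is that of many copies of a single task. Here dimension theory points the other way, because $\dim Z^N\ge N(\dim Z-1)$ for every finite-dimensional compact metric space $Z$. Nevertheless, we construct a class of cost $L$ whose cost per copy falls to $O(L^{2/3})$. The obstruction to learning one copy with a shorter list is a nonzero power of an element $\beta$ in the stable homotopy groups of spheres. With many copies, the corresponding obstruction is divisible by a much higher power of $\beta$, and this power is zero.

All our classes are finite partial classes. They can be viewed as problems of learning half-spaces with margin $1/3$, in which each example carries some side information.

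\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the results. The covering theorem is proved in Section~\ref{sec:cover}. Section~\ref{sec:framework} gives the passage from maps to concept classes, which all our applications share. Sections~\ref{sec:A}, \ref{sec:B} and \ref{sec:C} contain the proofs of Theorems~\ref{thm:A}, \ref{thm:B} and \ref{thm:C}.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Partial concept classes.}
A \emph{partial class} on a finite domain $\cX$ is a nonempty set $\cC\subseteq\{\pm1,\star\}^{\cX}$, where $\star$ means undefined. A distribution $\mu$ on $\cX\times\{\pm1\}$ is \emph{realizable} if some $c\in\cC$ satisfies $c(e)=b$ for all $(e,b)$ in the support of $\mu$. The realizable distributions form a compact metric space $\Delta_\cC$ under total variation distance. The loss of a hypothesis $h\in\{\pm1\}^\cX$ is $\loss_\mu(h)=\mu\{(e,b):h(e)\neq b\}$.

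\paragraph{List replicability.}
A learner is a possibly randomized map from samples to hypotheses.

\begin{definition}
A learner $\cA$ is \emph{$(\epsilon,L)$-list replicable} for $\cC$ if for each $\delta>0$ there is a sample size with the following property. Every $\mu\in\Delta_\cC$ has a list of at most $L$ hypotheses, each of loss at most $\epsilon$, that contains the output of $\cA$ with probability at least $1-\delta$. The least such $L$ is $\LR(\cC,\epsilon)$, and $\LR(\cC)=\sup_{\epsilon>0}\LR(\cC,\epsilon)$.
\end{definition}

\paragraph{Products.}
The domain of $\cC_1\times\dots\times\cC_N$ is the disjoint union of the domains of the $\cC_i$. A concept is obtained by choosing a member of $\cC_i$ on the $i$-th part, for every $i$. We write $\cC^N$ when all factors equal $\cC$.

\paragraph{Covers.}
The \emph{overlap degree} of a finite cover is the largest number of its members with a common point. We write $\dist$ for geodesic distance on $\bbS^n$. The cone on $X$ is $CX=X\times[0,1]/X\times\{0\}$, and $X$ is identified with its base $X\times\{1\}$.

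\begin{definition}
Let $f_i\colon X_i\to\bbS^n$ be continuous maps, for $1\le i\le N$. A finite open cover of $CX_1\times\dots\times CX_N$ is \emph{fine} if, for every member $U$ and every $i$, there is $y_{U,i}\in\bbS^n$ such that
\[
\dist(y_{U,i},f_i(z_i))<1/3\qquad\text{whenever } z\in U\text{ and }z_i\in X_i .
\]
\end{definition}

The apex of $CX_i$ will represent distributions that give no weight to the $i$-th task.

\paragraph{Stable homotopy.}
We write $\Sp$ for the sphere spectrum, $\pi^s_*=\pi_*\Sp$ for the ring of stable homotopy groups of spheres, and $\Sp/\theta$ for the cofiber of $\theta\in\pi^s_j$. The space $X_+$ is $X$ with a disjoint base point, and $\Sus X$ is its suspension spectrum. For a pointed space $A$, put $QA=\Omega^\infty\Sigma^\infty A$.

A map $f\colon X\to\bbS^n$ from a finite complex is \emph{stably essential} if no iterated suspension of the pointed map $X_+\to\bbS^n$ is null-homotopic. Such a map is surjective. Besides the Freudenthal suspension theorem, we need two classical computations.

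\begin{theorem}[Toda \cite{Toda59,Toda68}; see also \cite{LeeRavenel}]\label{thm:toda}
For every odd prime $p$ there is an element $\beta\in\pi^s_{2p^2-2p-2}$ of order $p$ with $\beta^p\ne0$ and $\beta^{p^2+1}=0$.
\end{theorem}

\begin{theorem}[{\cite[Chapter I, Section 4]{CLM}}]\label{thm:clm}
Let $p$ be an odd prime, and let $A$ be a finite $(k-1)$-connected complex, where $k\ge2$. In degrees below $pk$, the ring $H_*(QA;\F_p)$ agrees with the free graded-commutative algebra on $\widetilde H_*(A;\F_p)$.
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{Covering a product}

The hemisphere theorem of \cite{Tight} extends to any map $f\colon X\to\bbS^n$ from a finite complex that is not null-homotopic. If $X$ is covered by finitely many open sets whose images lie in open hemispheres, then the overlap degree is at least $n+1$. Otherwise, averaging the centers of the hemispheres with a partition of unity would give a map that is homotopic to $f$ and misses a point.

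When $f$ is the identity of $\bbS^n$, fine covers of $(CX)^N$ have overlap degree at least $Nn+1$. Our topological result shows that this growth can fail for other essential maps.

\begin{theorem}\label{thm:cover}
For every $n\ge1$ there are a finite simplicial complex $X$ and a stably essential map $f\colon X\to\bbS^n$ such that, for every $N\geq 1$, the space $(CX)^N$ has a fine cover of overlap degree at most $73\,n^{2/3}(N+n)$.
\end{theorem}

Lemma~\ref{lem:framework} turns statements of this form into statements about learning.

\subsection{Products of different classes}

The following general bounds are known.

\begin{theorem}[\cite{SignRank,Tight}]\label{thm:known}
List replicability is subadditive: $\LR(\cC_1\times\cC_2)\le\LR(\cC_1)+\LR(\cC_2)$. Moreover, $\LR(\cC,\epsilon)$ is at least the VC dimension of $\cC$ for every $\epsilon<1/2$.
\end{theorem}

Suppose that $N$ classes all have list replicability number $L\ge2$. Each of them shatters a point, so their product has VC dimension at least $N$. The list replicability number of the product therefore lies between $\max(L,N)$ and $LN$. The bottom of this range is attained within a factor of three.

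\begin{atheorem}\label{thm:A}
For all $L\ge3$ and $N\ge1$ there are finite partial classes $\cC_1,\dots,\cC_N$ with $\LR(\cC_i,\epsilon)=L$ for all $i$ and all $\epsilon\in(0,1/2)$, such that
\[
\LR(\cC_1\times\dots\times\cC_N)\le L+2N .
\]
\end{atheorem}

The mechanism goes back to Pontryagin's two compact spaces of dimension $2$ whose product has dimension $3$ \cite{Pontryagin}: the factors are difficult at different primes. We use the higher-dimensional examples of Dranishnikov \cite{Dra88,Dra01}.

\subsection{Copies of a single class}

Different primes are of no help when the factors coincide. The powers of a finite-dimensional compact metric space save at most one dimension per factor (see Theorem~\ref{thm:dim}), and Tsukamoto \cite{Tsukamoto} proved the same for the mean dimension of its full shift. For list replicability, the saving can be a polynomial factor.

\begin{atheorem}\label{thm:B}
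For every $L\ge2$ there is a finite partial class $\cC$ with $\LR(\cC,\epsilon)=L$ for all $\epsilon\in(0,1/2)$, such that for every $N\geq1$,
\[
\LR(\cC^N)\le 73\,L^{2/3}(N+L).
\]
Hence no constant $c>0$ satisfies $\LR(\cC^N)\ge cN\LR(\cC)$ for all $\cC$ and $N$.
\end{atheorem}

A constant fraction can be saved already with two copies.

\begin{atheorem}\label{thm:C}
For every $L\ge8$ there is a finite partial class $\cC$ with $\LR(\cC,\epsilon)=L$ for all $\epsilon\in(0,1/2)$, such that $\LR(\cC^2)\le\frac32L+4$.
\end{atheorem}

A precedent for using the homotopy groups of spheres to break a product formula is Iwase's counterexample to Ganea's conjecture on Lusternik--Schnirelmann category \cite{Iwase}.

\subsection{Open Questions}

We do not know whether the exponent $2/3$ is optimal, or whether the cost per copy has to grow at all.

\begin{question}
Is $\LR(\cC)$ bounded by a function of $\lim_{N\to\infty}\LR(\cC^N)/N$?
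\end{question}

Our construction uses undefined labels in an essential way.

\begin{question}
Do Theorems~\ref{thm:A} and \ref{thm:B} have analogues for total classes?
\end{question}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

We first define a stable obstruction to pushing a map into a low-dimensional skeleton. We then show that if this obstruction is divisible by the square of a nilpotent element, it can be removed in all but a bounded number of coordinates of a power. Finally, we construct essential maps whose obstructions are divisible in this way.

\subsection{Compressions and their obstructions}

In this section a \emph{complex} is a finite polytopal complex, and its cells are closed and nonempty. Products and cones of complexes are complexes. We write $Y^{(k)}$ for the $k$-skeleton of $Y$, and $\carr(y)$ for the smallest cell containing $y$.

A continuous map $f\colon X\to Y$ of complexes is \emph{combinatorial} if $X_\sigma:=f^{-1}(\sigma)$ is a subcomplex for every cell $\sigma$ of $Y$. Equivalently, $f(\carr(x))\subseteq\carr(f(x))$ for all $x$. Compositions, products and cones of combinatorial maps are combinatorial. A \emph{$k$-compression} of $f$ is a continuous map $c\colon X\to Y^{(k)}$ with $c(x)\in\carr(f(x))$ for all $x$.

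Fix a triangulation of $\bbS^n$ whose simplices have diameter less than $1/10$.

\begin{lemma}\label{lem:fine}
Let $f\colon X\to\bbS^n$ be combinatorial. If $(Cf)^N$ has a $J$-compression $c$, then $(CX)^N$ has a fine cover of overlap degree at most $J+1$.
\end{lemma}

\begin{proof}
Cover the $J$-skeleton of $(C\bbS^n)^N$ by the open vertex stars of its barycentric subdivision, and pull this cover back by $c$. The overlap degree is at most $J+1$. There is one set $U_\tau$ for each cell $\tau=\tau_1\times\dots\times\tau_N$ of the skeleton, and $z\in U_\tau$ implies $\tau\subseteq\carr(c(z))$. If also $z_i\in X$, then $\tau_i$ is a face of the simplex $\carr(f(z_i))$. So a fixed vertex of $\tau_i$ is within $1/10$ of $f(z_i)$ for all such $z$.
\end{proof}

Let $P$ be the poset of cells of $Y$. We work in the $\infty$-categories of diagrams of spaces and of spectra indexed by $P$, and call their morphisms \emph{natural maps}. All fibers, cofibers and colimits are homotopy ones. Cells are contractible, so the diagram $\sigma\mapsto\Sus\sigma$ is equivalent to the constant diagram $\Sp$. Thus there is a natural cofiber sequence
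\begin{equation}\label{eq:cofiber}
\Sus\sigma^{(k)}\longrightarrow\Sp\longrightarrow W^k_\sigma:=\Sigma^\infty(\sigma/\sigma^{(k)}).
\end{equation}
For a combinatorial map $f\colon X\to Y$, define the \emph{obstruction} $o_k(f)$ to be the homotopy class of the natural map
\[
\Sus X_\sigma\longrightarrow\Sp\longrightarrow W^k_\sigma ,
\]
where the first arrow collapses $X_\sigma$ to a point. Homotopy classes of natural maps of all degrees form a graded $\pi^s_*$-module. Divisibility of $o_k(f)$ refers to this module.

\begin{lemma}\label{lem:stable}
If $k\ge2$ and $o_k(f)=0$, then the restriction of $f$ to $X^{(2k-2)}$ has a $k$-compression.
\end{lemma}

\begin{proof}
The obstruction restricts to subcomplexes, so we may assume $\dim X\le2k-2$. Let $T_\sigma$ be the fiber of $\Omega^\infty\Sus\sigma^{(k)}\to\Omega^\infty\Sp$ over $1$. By \eqref{eq:cofiber} and adjunction, the vanishing of $o_k(f)$ gives a natural map $X_\sigma\to T_\sigma$.

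There is also a natural map $\sigma^{(k)}\to T_\sigma$. For a fixed $\sigma$ and a choice of base point, it is the usual map $\sigma^{(k)}\to Q\sigma^{(k)}$. Since $\sigma^{(k)}$ is $(k-1)$-connected, this map is $(2k-1)$-connected by Freudenthal's theorem.

The diagram $\sigma\mapsto X_\sigma$ is built from free cells of dimension at most $2k-2$: each cell of $X$ is attached at the smallest $\sigma$ containing its image. Hence $X_\sigma\to T_\sigma$ lifts up to homotopy, one cell at a time, to a natural map $X_\sigma\to\sigma^{(k)}$. A diagram built from free cells is projectively cofibrant, so the lift is represented by maps that commute strictly with the inclusions. These maps glue to a $k$-compression.
\end{proof}

\begin{lemma}\label{lem:cone}
If $o_k(f)$ is divisible by $\theta$, then so is $o_{k+1}(Cf)$.
\end{lemma}

\begin{proof}
The cells $\tau$ of $CY$ are the cells $\sigma\in P$, their cones $C\sigma$, and the apex. In these three cases let $B_\tau$ be $\sigma^{(k)}$, $C(\sigma^{(k)})$, and the apex. Then $B_\tau\subseteq\tau^{(k+1)}$, so $o_{k+1}(Cf)$ factors through the diagram $W'_\tau=\Sigma^\infty(\tau/B_\tau)$.

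This diagram equals $W^k$ on $P$ and is contractible elsewhere. As $P$ is downward closed, $W'$ is the right Kan extension of $W^k$. Therefore natural maps into $W'$ are identified, by restriction, with natural maps into $W^k$ over $P$. Under this identification the map in our factorization is $o_k(f)$.
\end{proof}

\subsection{Nilpotent obstructions vanish on powers}

\begin{lemma}\label{lem:power}
Let $\beta\in\pi^s_*$ be homogeneous with $\beta^r=0$. Suppose that $f\colon X\to Y$ is combinatorial, that $\dim Y\le D$, and that $o_k(f)$ is divisible by $\beta^2$. Then $o_{Nk+rD}(f^N)=0$ for every $N$.
\end{lemma}

\begin{proof}
Put $\theta=\beta^2$, and let $j$ be its degree. Regard $\theta$ as a map $\Sp\to\Sigma^{-j}\Sp$, and let $u\colon I\to\Sp$ be its fiber. By assumption, $o_k(f)$ factors through $\theta\wedge\Sus X_\sigma$. Taking fibers gives a natural commutative square
\begin{equation}\label{eq:square}
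\begin{array}{ccc}
I\wedge\Sus X_\sigma&\xrightarrow{\ u\wedge1\ }&\Sus X_\sigma\\
\big\downarrow&&\big\downarrow\\
\Sus\sigma^{(k)}&\longrightarrow&\Sus\sigma .
\end{array}
\end{equation}

\emph{Step 1: reduction to a statement about $u$.}
An arrow $v\colon A_0\to A_1$ of spectra gives an $N$-cube $v^{\wedge N}$ with vertices $A_{e_1}\wedge\dots\wedge A_{e_N}$, for $e\in\{0,1\}^N$. For $t\ge0$, let $M_t(v)$ be the colimit over the vertices with $\sum_i e_i\le t$. Let $G_t(v)$ be the cofiber of $M_t(v)\to A_1^{\wedge N}$.

A product of $N$ factors, of which at most $r$ are whole cells $\sigma_i$ and the others are skeleta $\sigma_i^{(k)}$, has dimension at most $Nk+rD$. So the $N$-fold external smash power of \eqref{eq:square} gives a map
\[
M_r(u)\wedge\Sus(X_{\sigma_1}\times\dots\times X_{\sigma_N})\longrightarrow\Sus(\sigma_1\times\dots\times\sigma_N)^{(Nk+rD)},
\]
natural over $P^N$ and compatible with the maps to $\Sp$. By \eqref{eq:cofiber}, it suffices to find a section of $M_r(u)\to\Sp$. Equivalently, the map $\Sp\to G_r(u)$ must be null. This map factors through $G_0(u)\to G_1(u)\to\dots\to G_r(u)$. Since $\beta^r=0$, it is enough to show that every map $g_t\colon G_t(u)\to G_{t+1}(u)$ is divisible by $\beta$.

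\emph{Step 2: the split case.}
Let $u'$ be the fiber of the zero map $\Sp\to\Sigma^{-j}\Sp$. We claim that $G_t(u')\to G_{t+1}(u')$ is null for all $t\ge0$.

The arrow $u'$ is the direct sum of the identity of $\Sp$ and the arrow $\Sigma^{-j-1}\Sp\to0$. The latter is a shift of $\Sigma^\infty$ applied to $\{0,1\}\subset[0,1]$, with base point $0$. So the cube $u'^{\wedge N}$ is a direct sum indexed by the set $T\subseteq\{1,\dots,N\}$ of positions at which the second arrow is chosen. For $T=\varnothing$ the summand is constant, and it contributes nothing to $G_t$. For $T\ne\varnothing$ its contribution is, up to a shift independent of $t$, the suspension spectrum of the $t$-skeleton of the contractible CW complex $[0,1]^{\wedge T}$. The $t$-skeleton of a contractible CW complex is null-homotopic in its $(t+1)$-skeleton. This proves the claim.

\emph{Step 3: comparison with the split case.}
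Put $R=\Sp/\beta$, and let $q$ be the projection of $R$ onto its top cell. Omitting shifts, the map $\beta\wedge R$ vanishes on the bottom cell and thus factors through $q$. Also $q\circ(\beta\wedge R)=\pm\beta\circ q=0$. It follows that $\theta\wedge R=0$, and hence that the arrows $R\wedge u$ and $R\wedge u'$ are equivalent.

This equivalence leaves the factor $R$ in place, so it can be used again in the next coordinate. Applying it to one coordinate at a time gives equivalences of cubes
\[
R\wedge u^{\wedge N}\simeq R\wedge u'\wedge u^{\wedge(N-1)}\simeq\dots\simeq R\wedge u'^{\wedge N}.
\]
By Step 2, $R\wedge g_t$ is null. The composite $G_t(u)\to G_{t+1}(u)\to R\wedge G_{t+1}(u)$ factors through $R\wedge g_t$, so it is null too. By the cofiber sequence defining $R$, this means that $g_t$ is divisible by $\beta$.
\end{proof}

\subsection{Making the obstruction divisible}

The next construction is modeled on the Edwards--Walsh resolutions of dimension theory \cite{Walsh}, with $\Sp/\theta$ in place of a coefficient group. To keep the resulting map essential, we approximate its fibers by symmetric powers. This approximation is familiar from the polynomial tower of $\Sigma^\infty\Omega^\infty$ \cite{AhearnKuhn}, and we check directly the case that we need.

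\begin{lemma}\label{lem:resolution}
Let $p$ be an odd prime, $\theta\in\pi^s_j$ with $j\geq1$, $1\le m<p$, and $k\ge j+3$. Let $Y$ be a finite simplicial complex and $y\in\pi_a(\Sus Y)_{(p)}$, where
\[
a+mj<(m+1)k .
\]
Then there are a finite simplicial complex $X$ of dimension at most $a+mj$, a combinatorial map $f\colon X\to Y$, and a class $x\in\pi_{a+mj}(\Sus X)_{(p)}$, such that $o_k(f)$ is divisible by $\theta$ and $f_*x=\theta^my$.
\end{lemma}

\begin{proof}
Let $V_\sigma$ be the fiber of the natural map
\begin{equation}\label{eq:V}
\Sp\longrightarrow W^k_\sigma\longrightarrow W^k_\sigma\wedge\Sp/\theta ,
\end{equation}
and let $F_\sigma$ be the fiber of $\Omega^\infty V_\sigma\to\Omega^\infty\Sp$ over $1$. By adjunction there is a natural map $\ell\colon\Sus F_\sigma\to V_\sigma$ over $\Sp$. The map \eqref{eq:V} factors through the constant map $\Sp\to\Sp/\theta$. Hence the constant map $\theta\colon\Sigma^j\Sp\to\Sp$ lifts to a natural map $s\colon\Sigma^j\Sp\to V_\sigma$.

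Write $D_mV=(V^{\wedge m})_{h\Sigma_m}$. We regard $D_mV_\sigma$ as a spectrum over $\Sp$ through $D_m\Sp=\Sus B\Sigma_m\to\Sp$. The map $s^{\wedge m}$ induces a natural map $s_m\colon\Sigma^{mj}\Sp\to D_mV_\sigma$ that lifts $\theta^m$. The diagonal of $F_\sigma$ gives a natural map over $\Sp$,
\[
\phi_\sigma\colon\Sus F_\sigma\longrightarrow(\Sus F_\sigma)^{\wedge m}\xrightarrow{\ \ell^{\wedge m}\ }V_\sigma^{\wedge m}\longrightarrow D_mV_\sigma .
\]

\emph{Claim: $\phi_\sigma$ is an isomorphism on $\F_p$-homology in degrees below $(m+1)k$.}

Fix $\sigma$. A vertex of $\sigma$ gives a section of $V_\sigma\to\Sp$, so
\[
V_\sigma\simeq\Sp\vee(\Sigma^\infty\sigma^{(k)}\wedge\Sp/\theta).
\]
The space $\sigma^{(k)}$ is equivalent to a wedge of $k$-spheres. Since $k\ge j+3$, the element $\theta$ is represented by a map $\bbS^{k-1+j}\to\bbS^{k-1}$. Thus the second summand is $\Sigma^\infty A$, where $A$ is a finite $(k-1)$-connected complex and is a suspension. In these terms $F_\sigma\simeq QA$, and the two components of $\ell$ are the collapse to a point and the counit.

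We have $(m+1)k\le pk$. By Theorem~\ref{thm:clm}, in degrees below $(m+1)k$ the homology of $QA$ has a basis of monomials $a_1\cdots a_i$ in a homogeneous basis of $\widetilde H_*A$, and necessarily $i\le m$. Since $m<p$, the homology of $D_mV_\sigma$ is the $m$-th graded symmetric power of $\F_p\cdot1\oplus\widetilde H_*A$. It has the corresponding basis $a_1\cdots a_i\,1^{m-i}$.

The classes in $\widetilde H_*A$ are primitive because $A$ is a suspension. So the $m$-fold diagonal of $a_1\cdots a_i$ is the sum, with Koszul signs, over all ways of distributing its $i$ factors among $m$ positions. The map $\ell_*$ fixes $1$ and $\widetilde H_*A$. It kills products of two classes of positive degree, as does every homology suspension. Only the injective distributions survive, and therefore
\[
(\phi_\sigma)_*(a_1\cdots a_i)=\frac{m!}{(m-i)!}\;a_1\cdots a_i\,1^{m-i}.
\]
The coefficient is prime to $p$, which proves the claim.

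The spectra in the claim are connective and of finite type. So the cofiber of $\phi_\sigma$ has no $p$-local homotopy below degree $(m+1)k$. This property passes to the colimit over $P$.

Represent $F$ by a diagram of simplicial sets, and let $E$ be its Bousfield--Kan homotopy colimit. It has a simplicial projection to the nerve of $P$, which is the barycentric subdivision of $Y$. Taking colimits of $\phi$ and $s_m$ gives
\[
\Sus E\xrightarrow{\ \phi\ }\operatorname*{colim}_{\sigma\in P}D_mV_\sigma\xleftarrow{\ s_m\ }\Sigma^{mj}\Sus Y .
\]
After composing with the map from the middle term to $\Sus Y$, the left arrow becomes the projection and the right arrow becomes multiplication by $\theta^m$. Since $a+mj<(m+1)k$, the class $(s_m)_*y$ lifts through $\phi$. The lift is a class in $\pi_{a+mj}(\Sus E)_{(p)}$ that projects to $\theta^my$.

This class is the image of a class $x$ under a map $X\to E$, where $X$ is a finite simplicial complex of dimension at most $a+mj$. After subdividing $X$, we may take this map to be simplicial. Then the composite $f\colon X\to Y$ is combinatorial. The part of $E$ over $\sigma$ is the homotopy colimit of $F$ over the faces of $\sigma$, and it maps naturally to $F_\sigma$. We obtain natural maps $\Sus X_\sigma\to\Sus F_\sigma\to V_\sigma$ over $\Sp$. By \eqref{eq:V}, the class $o_k(f)$ becomes null in $W^k\wedge\Sp/\theta$, so it is divisible by $\theta$.
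\end{proof}

\subsection{Completing the proof}

Lemma~\ref{lem:stable} can only halve the dimension, so we apply Lemma~\ref{lem:resolution} several times.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If $n\le72^3$, then $n+1\le73n^{2/3}$, and we apply Lemma~\ref{lem:fine} to the identity map with $J=N(n+1)$. Otherwise, choose a prime $p$ with $p^3\le n<8p^3$, and a power of two $M=2^t$ with $p/8<M\le p/4$. Take $\beta$ from Theorem~\ref{thm:toda}, and put $\theta=\beta^2$. The degree $j$ of $\theta$ satisfies $j+3\le4p^2$. Set
\[
D=72p^2M,\qquad r=p^2+1,\qquad k_s=D/2^s,\qquad m_s=2^s-1\qquad(0\le s\le t).
\]
Then $k_s\ge j+3$, $m_s<p$ and $(m_s+1)k_s=D$. The sum $m=m_1+\dots+m_t$ is less than $2M$, so
\begin{equation}\label{eq:dimension}
n+mj<64p^2M+8p^2M=D .
\end{equation}

Start from $X_t=\bbS^n$ and its fundamental class $\iota\in\pi_n(\Sus\bbS^n)_{(p)}$. For $s=t,t-1,\dots,1$, apply Lemma~\ref{lem:resolution} to $X_s$ and the class constructed on it, with parameters $m_s$ and $k_s$. Its degree hypothesis holds by \eqref{eq:dimension}. This gives combinatorial maps
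\[
X:=X_0\xrightarrow{\ f_1\ }X_1\xrightarrow{\ f_2\ }\cdots\xrightarrow{\ f_t\ }X_t=\bbS^n
\]
with $\dim X_s<D$, such that $o_{k_s}(f_s)$ is divisible by $\theta$. Their composite $f$ sends a $p$-local stable class of $X$ to $\beta^{2m}\iota$. Since $2m<4M\le p$, we have $\beta^{2m}\neq0$. Hence $f$ is stably essential.

Now fix $N$, and put $J_s=N(k_s+1)+rD$. By Lemmas~\ref{lem:cone} and \ref{lem:power},
\[
o_{J_s}\big((Cf_s)^N\big)=0\qquad(1\le s\le t).
\]
Also $J_{s-1}\le2J_s-2$. So Lemma~\ref{lem:stable} gives a $J_s$-compression $c_s$ of the restriction of $(Cf_s)^N$ to the $J_{s-1}$-skeleton. Since $\dim(CX)^N\le J_0$, the composite $c_t\circ\dots\circ c_1$ is defined on all of $(CX)^N$. The maps $(Cf_s)^N$ send carriers into carriers, so this composite is a $J_t$-compression of $(Cf)^N$. By Lemma~\ref{lem:fine}, there is a fine cover of overlap degree at most
\[
J_t+1\le N(72p^2+1)+18p^3(p^2+1)+1\le73\,n^{2/3}(N+n).\qedhere
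\]
\end{proof}

\section{From essential maps to concept classes}\label{sec:framework}

Let $X$ be a finite simplicial complex, and let $f\colon X\to\bbS^n$ be stably essential, where $n\ge1$. Subdivide $X$ until the image of each simplex has diameter less than $1/10$, and let $V$ be the vertex set. The class $\cC_f$ has domain
\[
\cX=\{(u,v)\in V^2:\dist(f(u),f(v))\ge1\}.
\]
It has one concept for each simplex $\sigma$ of $X$, namely
\[
c_\sigma(u,v)=\begin{cases}+1&\text{if }u\in\sigma,\\-1&\text{if }v\in\sigma,\\ \star&\text{otherwise.}\end{cases}
\]
The \emph{tag} of a labeled example $a=((u,v),b)$ is $u$ if $b=+1$, and $v$ if $b=-1$. Every vertex is the tag of some example, because $f$ is surjective. A distribution $\mu$ is realizable exactly when the tags in its support span a simplex. In that case the law of the tag gives the barycentric coordinates of a point $\pi(\mu)\in X$. The map $\pi\colon\Delta_{\cC_f}\to X$ is continuous.

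\begin{remark}
Send $(u,v)$ to the unit vector in the direction of $f(u)-f(v)$. On its support, $c_\sigma$ agrees with the half-space whose normal is any point of $f(\sigma)$, with margin at least $\sin(1/2)-1/10>1/3$. Thus $\cC_f$ is a large-margin problem in $\R^{n+1}$ whose examples also reveal a location in $X$.
\end{remark}

\begin{lemma}\label{lem:framework}
Let $f,f_1,\dots,f_N$ be stably essential maps to $\bbS^n$ from finite simplicial complexes $X,X_1,\dots,X_N$.
\begin{enumerate}
\item[(i)] If $CX_1\times\dots\times CX_N$ has a fine cover of overlap degree $J$, then $\LR(\cC_{f_1}\times\dots\times\cC_{f_N})\le J$.
\item[(ii)] $\LR(\cC_f,\epsilon)=n+1$ for every $\epsilon\in(0,1/2)$.
\end{enumerate}
\end{lemma}

The translations between learners and covers are standard \cite{CCMY,Tight}. To obtain the lower bound at every error below $1/2$, we combine the averaging argument of \cite{Tight} with a fixed point construction in the spirit of Dold's transfer \cite{Dold}.

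\begin{proof}[Proof of (i)]
For $y\in\bbS^n$, define a hypothesis on the $i$-th domain by setting $h_y(u,v)=+1$ if $f_i(u)$ is at least as close to $y$ as $f_i(v)$ is, and $h_y(u,v)=-1$ otherwise. By the triangle inequality, $h_y$ is correct on every example whose tag $w$ satisfies $\dist(y,f_i(w))<1/2$. For a member $U$ of the fine cover, let $h_U$ agree with $h_{y_{U,i}}$ on the $i$-th domain, for every $i$.

Fix $\epsilon>0$. Write a realizable distribution for the product as $\mu=\sum_it_i\mu_i$, where $t_i$ is the mass of the $i$-th domain. Define
\[
z_i(\mu)=\big(\pi(\mu_i),\,\min(1,Nt_i/\epsilon)\big)\in CX_i ,
\]
which is the apex when $t_i=0$. The map $z=(z_1,\dots,z_N)$ is continuous. Suppose that $z(\mu)\in U$. If $t_i\ge\epsilon/N$, then $z_i(\mu)$ lies in the base $X_i$. So every tag of $\mu_i$ has its image within $1/3+1/10<1/2$ of $y_{U,i}$, and $h_U$ makes no error on $\mu_i$. The remaining domains have total mass at most $\epsilon$. Hence $\loss_\mu(h_U)\le\epsilon$.

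Choose $\rho>0$ so that every $\rho$-ball of realizable distributions lies in some set $z^{-1}(U)$. The learner forms the empirical distribution $\hat\mu$, which is realizable. It finds a set $z^{-1}(U)$ containing the $\rho$-ball around $\hat\mu$, and outputs $h_U$. The domain is finite, so for a sample size independent of $\mu$, this ball contains $\mu$ with probability at least $1-\delta$. The output then lies in $\{h_U:z(\mu)\in U\}$, which is a list of at most $J$ hypotheses of loss at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of (ii)]
For a single class, the map $z$ above takes its values in $X$, so a cover of $X$ is enough. Pulling back a cover of $\bbS^n$ by small open sets with overlap degree $n+1$ gives $\LR(\cC_f,\epsilon)\le n+1$.

Suppose now that $\cA$ is $(\epsilon,n)$-list replicable for $\cC_f$, where $\epsilon<1/2$. We show that $f$ is not stably essential.

\emph{Step 1: an averaged hypothesis.}
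Fix $\delta<1/(n+1)$ and a corresponding sample size. The sets
\[
U_h=\Big\{\mu\in\Delta_{\cC_f}:\ \Pr\nolimits_\mu[\cA\text{ outputs }h]>\tfrac1{n+1}\ \text{ and }\ \loss_\mu(h)<\tfrac12\Big\}
\]
are open, and at most $n$ of them meet at any point. They cover $\Delta_{\cC_f}$ because $(1-\delta)/n>1/(n+1)$. Take a subordinate partition of unity $(\rho_h)$, and set
\[
H(\mu)=\sum_h\rho_h(\mu)\,h\in[-1,1]^\cX .
\]
The image of $H$ lies in a finite union $K$ of polytopes of dimension at most $n-1$.

For $z\in\R^\cX$ and an example $a=(e,b)$, write $z[a]=b\,z(e)$. Then $\sum_a\mu(a)h[a]=1-2\loss_\mu(h)$. By compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:advantage}
\sum_a\mu(a)\,H(\mu)[a]\ge\kappa\qquad\text{for all }\mu\in\Delta_{\cC_f}.
\end{equation}

\emph{Step 2: a fixed point set.}
Choose $\eta\in(0,1)$ with $2|\cX||V|\eta<\kappa/2$. Let $\psi\colon\R\to[\eta,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $\eta$ on $[\kappa/2,\infty)$. For $x\in X$ with barycentric coordinates $(x_v)$, and for $z\in\R^\cX$, define a probability distribution by
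\[
\mu_{x,z}(a)\ \propto\ x_{\tg(a)}\,\psi(z[a]).
\]
It is realizable and depends continuously on $(x,z)$. Put
\[
q(x,z)=z-H(\mu_{x,z}),\qquad Z=q^{-1}(0)\subseteq X\times K .
\]
Since $H$ is bounded, $q$ is proper and $Z$ is compact.

Let $(x,z)\in Z$, and let $u$ be a vertex with $x_u\ge1/|V|$. We claim that $z[a]>0$ for every example $a$ with tag $u$. If not, the normalizing sum in $\mu_{x,z}$ is at least $1/|V|$. The examples with $z[a]\ge\kappa/2$ then have total mass at most $2|\cX||V|\eta<\kappa/2$. Since $z\in[-1,1]^\cX$, this gives $\sum_a\mu_{x,z}(a)z[a]<\kappa$, which contradicts \eqref{eq:advantage}.

\emph{Step 3: the map $(x,z)\mapsto f(x)$ is null-homotopic on $Z$.}
Define piecewise linear maps
\[
s_v(z)=\max\Big(0,\min_{a:\,\tg(a)=v}z[a]\Big),\qquad g(z)=\sum_{v\in V}s_v(z)f(v)\in\R^{n+1}.
\]
For $(x,z)\in Z$ and $u$ as in Step 2, we have $s_u(z)>0$. If also $s_v(z)>0$, then $(u,v)\notin\cX$, since otherwise $z(u,v)$ would be both positive and negative. Hence $\dist(f(v),f(x))<1+1/10<\pi/2$. It follows that $\langle g(z),f(x)\rangle>0$ on $Z$. So $f(x)$ and $g(z)/|g(z)|$ are homotopic as maps $Z\to\bbS^n$.

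The set $g(K)$ is a finite union of polytopes of dimension at most $n-1$, and each of them spans a proper subspace of $\R^{n+1}$. Thus $g/|g|$ misses a point of $\bbS^n$, and is null-homotopic.

\emph{Step 4: a suspension of $f$ is null-homotopic.}
By the homotopy extension theorem, $(x,z)\mapsto f(x)$ is homotopic on $X\times\R^\cX$ to a map $f'$ that sends $Z$ to the base point. After collapsing a small cap around the base point, we may assume that $f'$ sends an open neighborhood $O$ of $Z$ there.

Regard $\R^\cX\cup\{\infty\}$ as the sphere $\bbS^{|\cX|}$, based at $\infty$. The $|\cX|$-fold suspension of $f$ is
\[
X_+\wedge\bbS^{|\cX|}\longrightarrow\bbS^n\wedge\bbS^{|\cX|},\qquad(x,z)\longmapsto f(x)\wedge z .
\]
It is homotopic to $f(x)\wedge q(x,z)$ by a straight-line homotopy, and then to $f'(x,z)\wedge q(x,z)$. Both homotopies are continuous at $\infty$ because $H$ is bounded.

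Finally, consider $f'\wedge(q/t)$ for $0<t\le1$. On $O$ it is the base point. Outside $O$, the norm of $q$ is bounded away from zero. So these maps converge uniformly to the base point as $t\to0$. The suspension of $f$ is therefore null-homotopic, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:A}}\label{sec:A}

A \emph{compactum} here is a nonempty compact metric space of finite covering dimension. Its cohomological dimension $\dim_GZ$ is the largest $i$ such that the \v{C}ech group $\check H^i(Z,A;G)$ is nonzero for some closed $A\subseteq Z$. We use the following facts, all of which are proved in \cite{Dra01}.

\begin{theorem}[Alexandroff, Bockstein, Dranishnikov]\label{thm:dim}
Let $\F$ range over the prime fields $\mathbb Q,\F_2,\F_3,\dots$.
\begin{enumerate}
\item[(a)] Every compactum satisfies $\max_\F\dim_\F Z\le\dim Z=\dim_{\mathbb Z}Z\le1+\max_\F\dim_\F Z$.
\item[(b)] For compacta, $\dim_\F(Z\times Z')=\dim_\F Z+\dim_\F Z'$.
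\item[(c)] For each prime $p$ and each $n\ge2$, there is a compactum $Z$ with $\dim Z=n$ and $\dim_\F Z=1$ for all $\F\ne\F_p$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Put $n=L-1$. Choose distinct primes $p_1,\dots,p_N$ and corresponding compacta $Z_i$ from (c). By (a), $\check H^n(Z_i,A_i;\mathbb Z)\ne0$ for some closed $A_i$. Collapsing $A_i$ to a point increases none of the dimensions, by the countable sum theorem. So we may assume $\check H^n(Z_i;\mathbb Z)\ne0$. Since $\dim Z_i\le n$, Hopf's theorem gives a map $f_i\colon Z_i\to\bbS^n$ that is nonzero on $\check H^n$.

Embed $Z_i$ in a Euclidean space, and extend $f_i$ to a compact neighborhood $B_i$. On any compact polyhedron $X_i$ with $Z_i\subseteq X_i\subseteq B_i$, the extension is nonzero on $H^n$. It is therefore stably essential.

By (b) and the countable sum theorem, $\dim_\F CZ_i\le\dim_\F Z_i+1$. For a given $\F$, this is at most $2$ for all but one index $i$, and it is at most $n+1$ for every $i$. Parts (a) and (b) now give
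\[
\dim(CZ_1\times\dots\times CZ_N)\le(n+1)+2(N-1)+1=n+2N .
\]
Hence this product has finite closed covers of arbitrarily small mesh and overlap degree at most $n+2N+1=L+2N$. Enlarging the members of such a cover slightly gives open subsets of $\prod_iCB_i$ with the same overlap degree. Take the mesh so small that these sets satisfy the condition defining a fine cover, which is possible by uniform continuity of the $f_i$. Then choose the polyhedra $X_i$ so close to $Z_i$ that the sets cover $\prod_iCX_i$. Lemma~\ref{lem:framework}, applied to the maps $f_i\colon X_i\to\bbS^n$, gives the required classes.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{sec:B}

\begin{proof}
Take $f$ from Theorem~\ref{thm:cover} with $n=L-1$, and let $\cC=\cC_f$. Lemma~\ref{lem:framework}(ii) gives $\LR(\cC,\epsilon)=L$ for every $\epsilon\in(0,1/2)$. Lemma~\ref{lem:framework}(i) gives $\LR(\cC^N)\le73L^{2/3}(N+L)$ for every $N$. For $N\ge L$, the ratio $\LR(\cC^N)/(N\LR(\cC))$ is thus at most $146L^{-1/3}$, which tends to zero as $L$ grows.
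\end{proof}

\section{Proof of Theorem~\ref{thm:C}}\label{sec:C}

\begin{proof}
Let $\alpha$ be an element of order $3$ in $\pi^s_3\cong\mathbb Z/24$. Graded commutativity gives $2\alpha^2=0$, so $\alpha^2=0$. Put $n=L-1$ and $k=\lceil n/2\rceil+2$. Then $k\ge6$ and $n+3<2k$. Apply Lemma~\ref{lem:resolution} to the fundamental class of $\bbS^n$, with $p=3$, $\theta=\alpha$ and $m=1$. We obtain a stably essential combinatorial map $f\colon X\to\bbS^n$ with $\dim X\le n+3$. By Lemma~\ref{lem:cone}, the class $o_{k+1}(Cf)$ is divisible by $\alpha$.

Set $J=n+k+2$. For cells $\sigma,\tau$ of $C\bbS^n$, the $J$-skeleton of $\sigma\times\tau$ contains
\[
(\sigma^{(k+1)}\times\tau)\cup(\sigma\times\tau^{(k+1)}).
\]
The quotient of $\sigma\times\tau$ by this union is $(\sigma/\sigma^{(k+1)})\wedge(\tau/\tau^{(k+1)})$. So $o_J((Cf)^2)$ factors through $o_{k+1}(Cf)\wedge o_{k+1}(Cf)$, which is divisible by $\alpha^2=0$.

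Since $\dim(CX)^2\le2n+8\le2J-2$, Lemma~\ref{lem:stable} gives a $J$-compression of $(Cf)^2$. By Lemmas~\ref{lem:fine} and \ref{lem:framework}, the class $\cC=\cC_f$ satisfies $\LR(\cC,\epsilon)=L$ for all $\epsilon\in(0,1/2)$, and $\LR(\cC^2)\le J+1\le\frac32L+4$.
\end{proof}

\begin{thebibliography}{BHHLT26b}

\bibitem[AK02]{AhearnKuhn} S.~Ahearn and N.~Kuhn. Product and other fine structure in polynomial resolutions of mapping spaces. \emph{Algebr. Geom. Topol.} 2, 2002.

\bibitem[BHHLT25]{Simplicial} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Simplicial covering dimension of extremal concept classes. Preprint, 2025.

\bibitem[BHHLT26a]{Tight} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148, 2026.

\bibitem[BHHLT26b]{SignRank} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

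\bibitem[CCMY24]{CCMY} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem[CLM76]{CLM} F.~Cohen, T.~Lada, and J.~P.~May. \emph{The Homology of Iterated Loop Spaces}. Lecture Notes in Math. 533, Springer, 1976.

\bibitem[CMY23]{CMY} Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Dol76]{Dold} A.~Dold. The fixed point transfer of fibre-preserving maps. \emph{Math. Z.} 148, 1976.

\bibitem[DPVV23]{DPVV} P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Dra88]{Dra88} A.~N.~Dranishnikov. Homological dimension theory. \emph{Russian Math. Surveys} 43(4), 1988.

\bibitem[Dra01]{Dra01} A.~N.~Dranishnikov. Cohomological dimension theory of compact metric spaces. \emph{Topology Atlas Invited Contributions} 6, 2001. arXiv:math/0501523.

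\bibitem[Iwa98]{Iwase} N.~Iwase. Ganea's conjecture on Lusternik--Schnirelmann category. \emph{Bull. London Math. Soc.} 30, 1998.

\bibitem[LR94]{LeeRavenel} C.-N.~Lee and D.~C.~Ravenel. On the nilpotence order of $\beta_1$. \emph{Math. Proc. Cambridge Philos. Soc.} 115, 1994.

\bibitem[Pon30]{Pontryagin} L.~Pontryagin. Sur une hypoth\`ese fondamentale de la th\'eorie de la dimension. \emph{C. R. Acad. Sci. Paris} 190, 1930.

\bibitem[Tod59]{Toda59} H.~Toda. $p$-primary components of homotopy groups IV: compositions and toric constructions. \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A} 32, 1959.

\bibitem[Tod68]{Toda68} H.~Toda. Extended $p$-th powers of complexes and applications to homotopy theory. \emph{Proc. Japan Acad.} 44, 1968.

\bibitem[Tsu19]{Tsukamoto} M.~Tsukamoto. Mean dimension of full shifts. \emph{Israel J. Math.} 230, 2019.

\bibitem[Wal81]{Walsh} J.~J.~Walsh. Dimension, cohomological dimension, and cell-like mappings. In \emph{Shape Theory and Geometric Topology}, Lecture Notes in Math. 870, Springer, 1981.

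\end{thebibliography}

\end{document}
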